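\documentclass[pre,onecolumn,tightenlines]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\qed}{\hfill$\square$}

\begin{document}

\title{A sharp noise threshold for retaining a pattern on any network of large effective degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The noise that an attractor neural network can withstand is usually estimated by applying mean-field theory to an ensemble of topologies. We determine it rigorously for an individual undirected network storing one pattern. Let $\lambda$ be the largest eigenvalue of the adjacency matrix. Our only assumption on the wiring is that the effective degree, $n=\lambda^2/k_{\max}$ for a simple graph, is large compared with the logarithm of the number of neurons. There is then a sharp threshold at $T_c=\lambda/\langle k\rangle$. Above it the pattern is forgotten in logarithmic time. Below it, a network started in the pattern retains it on a fixed set of neurons for a time exponential in $n$, and this order cannot be improved in general. At temperatures comparable to $T_c$, the mean activity of every neuron obeys the mean-field equations for a time of the same order, up to small relative changes in temperature and amplitude. As an application, we show that assortativity guarantees a lower bound on the threshold but does not determine it.
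\end{abstract}

\maketitle

\section{Background}

How much noise a neural network can bear before it forgets depends on how it is wired. In the attractor model \cite{Little,Hopfield}, as in the Ising model from which it derives \cite{DGM}, a broad degree distribution raises the critical temperature, because the hubs stay ordered when most other nodes do not \cite{Torres,Perez}. De Franciscis, Johnson and Torres \cite{FJT} brought degree-degree correlations into this picture. They replaced the adjacency matrix by an ensemble mean and solved the resulting mean-field equations for one stored pattern. In agreement with their simulations, they found that assortative networks are much more robust, an effect they attributed to a well-connected subgraph of hubs. Their aim was a description independent of how the network was built. Taken to its conclusion, this aim raises two questions. What is the threshold of one given network, drawn from no ensemble at all? And does mean-field theory describe that network over the long times for which a memory is supposed to last?

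The natural guess for the threshold is the largest eigenvalue $\lambda$ of the adjacency matrix, which governs the linearized mean-field equations. Half of this guess is known: Hayes \cite{Hayes} showed that the dynamics mixes rapidly on the high-temperature side. On the other side, the general results we know of do not reach the question. Mean-field theory gives the free energy per node on a very wide class of graphs \cite{BM}, but this quantity cannot detect a memory held by a vanishing fraction of the nodes. Mean-field approximations to Markov dynamics on general networks have been justified with error bounds that grow exponentially in time \cite{SK,KR}. Long-lived ordered phases have been established on complete graphs \cite{LLP,JL}, on random graphs and lattices \cite{HJ,GS}, and under conditions on the spectra of submatrices and on the drift of the magnetization \cite{PS}. Rigorous capacity estimates on general graphs likewise require conditions on the second eigenvalue \cite{LV}.

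The closest precedent concerns percolation. Extending a theorem on dense graphs \cite{BBCR}, Christoph, Morawski and Wigderson \cite{CMW} recently proved that clusters of size of order $\lambda$ appear on any graph once the edge probability exceeds $(1+\varepsilon)/\lambda$. They also identified $\lambda^2\gg k_{\max}$ as the regime in which this transition is clean. A large cluster is not yet a memory, however. It may be fragile, it may move, and clusters of opposite sign may compete for the same neurons.

Here we answer both questions for one stored pattern, on every undirected network with $\lambda^2\gg k_{\max}\ln N$ (with a correction for multiple synapses). No randomness, regularity, expansion or spectral gap is assumed. We show that every supercritical part of such a network contains a fixed set of neurons, which we call an \emph{anchor}, whose collective sign is exponentially hard to reverse. The anchors act on the rest of the network as an external field would, and this is enough to make mean-field theory accurate at each node. In the language of the Ising model, the spectral condition for rapid mixing is sharp for every ferromagnet in this class.

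\section{Preliminary considerations}

\subsection{Model neurons and effective degree}

A network on $N\ge2$ nodes is a nonzero symmetric matrix $\hat a$ with nonnegative entries and zero diagonal. Its degrees are $k_i=\sum_j\hat a_{ij}$, and angles denote averages over nodes. We write $k_{\max}$ for its largest degree, $a_{\max}$ for its largest entry and $\lambda$ for its largest eigenvalue, and we set
\begin{equation}
T_c=\frac{\lambda}{\langle k\rangle},\qquad n=\frac{\lambda^2}{a_{\max}k_{\max}}.
\end{equation}
We call $n$ the \emph{effective degree}. It equals the degree on a simple regular graph, but it can be a power of $N$ even when $\langle k\rangle$ is bounded.

As in Ref.~\cite{FJT}, neurons $s_i=\pm1$ store a pattern $\xi_i=\pm1$ in the Hebbian weights $\hat a_{ij}\xi_i\xi_j/\langle k\rangle$, and they are updated in parallel at temperature $T>0$. In terms of $\sigma_i=\xi_is_i$, the updates are conditionally independent, with
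\begin{equation}
\Pr[\sigma_i(t+1)=\pm1\mid\sigma(t)]=\tfrac12\left[1\pm\tanh(J\sigma(t))_i\right],\qquad J=\frac{\hat a}{\langle k\rangle T}.
\label{dyn}
\end{equation}
The pattern is the all-plus state $\one$, and the operator norm of $J$ is $\|J\|=T_c/T$. Applying the same rule to one neuron only is a \emph{single-site update}. Both kinds of update are monotone: copies driven by the same random numbers preserve their coordinatewise order.

The mean-field prediction $m^*(T)$ is the largest solution of
\begin{equation}
m_i=\tanh(Jm)_i,\qquad i=1,\dots,N.
\label{mf}
\end{equation}
It is the decreasing limit of the iteration started at $\one$, and it is nonincreasing in $T$.

Throughout, $c$ denotes a positive constant that may decrease from line to line. Such constants, and those implied by $O(\cdot)$, depend only on an accuracy parameter $\varepsilon$. We shall assume $\ln N\le cn$. Hence $n$ is large, and powers of $N$ can be absorbed into $e^{-cn}$.

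\subsection{Ferromagnets}

A \emph{ferromagnet} is a probability measure $\pi_{K,H}(\sigma)\propto\exp(\frac12\sigma\cdot K\sigma+H\cdot\sigma)$ with nonnegative couplings $K$ and fields $H$. We allow infinite couplings, which \emph{tie} two spins together, and infinite fields, which \emph{pin} a spin to $+1$. We use the following classical facts.
\begin{itemize}
\item The Griffiths inequalities \cite{GKS}: the mean of any product of spins is nonnegative and nondecreasing in $K$ and $H$.
\item The GHS inequality \cite{GHS}: $\partial^2\pi_{K,H}(\sigma_i)/\partial H_j\partial H_l\le0$ for $H\ge0$.
\item The FKG and Holley inequalities \cite{FKG}: for a strictly positive measure on binary variables in which each conditional odds is increasing in the other variables, increasing functions are positively correlated. If the conditional odds of one measure are at least those of another at every pair of ordered configurations, the first stochastically dominates the second.
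\end{itemize}
We also need an elementary identity. If a bounded variable $\phi$ stochastically dominates $-\phi$, then $\Delta(y)=\Pr(\phi>y)-\Pr(\phi<-y)$ lies in $[0,1]$, and
\begin{equation}
\E\phi=\int_0^\infty\Delta(y)\,dy,\qquad
\E\tanh\phi=\int_0^\infty\frac{\Delta(y)}{\cosh^2y}\,dy\le\tanh\E\phi .
\label{skew}
\end{equation}
The inequality holds because $1/\cosh^2y$ is decreasing.

\subsection{Random graphs on a network}

Let $Q$ be a symmetric nonnegative matrix with zero diagonal. We write $Q(X,Y)=\sum_{i\in X,j\in Y}Q_{ij}$, and $u(X)=\sum_{i\in X}u_i$ for a vector $u$. The random multigraph $\eta(Q)$ has an independent Poisson number of edges, of mean $Q_{ij}$, on each pair $\{i,j\}$. Its connected components are called \emph{clusters}. The union of independent copies of $\eta(Q)$ and $\eta(Q')$ is distributed as $\eta(Q+Q')$.

\section{Analysis and results}

\subsection{Threshold and mean field}

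\begin{theorem}\label{th1}
For every $\varepsilon\in(0,1)$ there is a $c>0$ such that the following holds on every network with $\ln N\le cn$ that stores one pattern.

(a) If $T\ge(1+\varepsilon)T_c$, the laws at time $t$ arising from any two initial states differ by at most $N(1+\varepsilon)^{-t}$ in total variation.

(b) There is a set $W$ of at least $cn$ neurons, depending only on the network and on $\varepsilon$, such that for every $T\le T_c/(1+\varepsilon)$ the dynamics started in the pattern satisfies
\[
\Pr\Big[\frac1{|W|}\sum_{i\in W}\xi_is_i(t)\ge c\ \text{ for all }t\le e^{cn}\Big]\ge1-e^{-cn}.
\]
\end{theorem}

\begin{theorem}\label{th2}
For every $\varepsilon\in(0,1)$ there is a $c>0$ such that, on every network with $\ln N\le cn$ that stores one pattern and for every $T\ge\varepsilon T_c$, the dynamics started in the pattern satisfies
\[
(1-\varepsilon)\,m_i^*\big((1+\varepsilon)T\big)-e^{-cn}
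\ \le\ \E[\xi_is_i(t)]\ \le\
m_i^*\Big(\frac{T}{1+\varepsilon}\Big)+\sqrt N\,(1+\varepsilon)^{-t}
\]
for every neuron $i$ and every $t\le e^{cn}$.
\end{theorem}

Since Theorem~\ref{th2} holds neuron by neuron, it applies to every weighted overlap, including the order parameters $\mu_\alpha=\langle k^\alpha\xi s\rangle/\langle k^\alpha\rangle$ of Ref.~\cite{FJT}. Suppose that $n/\ln N\to\infty$ along a sequence of networks, and that the mean-field value of such an overlap converges as a function of $T/T_c>0$. At each continuity point of the limit, the true expected overlap then has the same limit whenever $t/\ln N\to\infty$ and $\ln t=o(n)$.

The upper bounds are the easy part, and we prove them first. They are dynamical versions of the mean-field bound for equilibrium magnetizations \cite{Thompson}, and part (a) is the parallel analogue of the result of Hayes.

\emph{Proof of the upper bounds.} The chain started at $\one$ dominates the one started at $-\one$, which has the law of $-\sigma(t)$. Equation~(\ref{skew}) therefore gives
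\begin{equation}
0\le\E\sigma(t+1)\le\tanh\big(J\,\E\sigma(t)\big)\le J\,\E\sigma(t).
\label{upper}
\end{equation}
Under the monotone coupling, all copies agree when these two extreme ones do. This fails with probability at most $\sum_i\E\sigma_i(t)\le N\|J\|^t$, which proves Theorem~\ref{th1}(a).

Now put $\bar m=m^*(T/(1+\varepsilon))$, $J^+=(1+\varepsilon)J$ and $S=\mathrm{diag}(1-\bar m_i^2)$. On each connected component, $\bar m$ is either positive or zero. In the first case, $y/\cosh^2y\le\tanh y$ gives $SJ^+\bar m\le\bar m$. In the second, $J^+$ has norm at most one there, since otherwise a small multiple of its Perron vector would lie below $\bar m$. Hence $\|S^{1/2}JS^{1/2}\|\le1/(1+\varepsilon)$. Bounding $\tanh$ in Eq.~(\ref{upper}) by its tangent at $J^+\bar m$ gives
\[
\E\sigma(t+1)-\bar m\le SJ\,(\E\sigma(t)-\bar m).
\]
As $\one-\bar m\le S\one$, we obtain $\E\sigma(t)-\bar m\le S^{1/2}(S^{1/2}JS^{1/2})^tS^{1/2}\one$. The entries of this vector are at most $\sqrt N(1+\varepsilon)^{-t}$. \qed

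\subsection{Finding anchors}

The lower bounds rest on a fact about percolation. Beyond the spectral threshold, there is a \emph{fixed} set of nodes all of which, with overwhelming probability, receive a substantial input from \emph{one and the same} cluster.

\begin{lemma}\label{anchor}
For every $\varepsilon\in(0,1)$ there are $b,c>0$ with the following property. Let $Q$ be a symmetric nonnegative matrix with zero diagonal on at most $N$ nodes, with $\|Q\|\ge1+\varepsilon$. Suppose that its largest entry times its largest row sum is at most $1/n$, where $\ln N\le cn$. Then there is a set $W$ of at least $cn$ nodes, all neighbors of one node, such that
\[
\Pr\big[\eta(Q)\text{ has a cluster }C\text{ with }Q(C,j)\ge b\text{ for all }j\in W\big]\ge1-e^{-cn}.
\]
\end{lemma}

Several ingredients of the proof have precedents. Step 2 weights an exploration by an eigenvector, as in Ref.~\cite{CMW}. Step 4 sprinkles random edges \cite{AKS} on a connected graph to make it well connected, in the spirit of Ref.~\cite{KRS}. Step 5 uses unbreakable sets, a notion from graph algorithms \cite{Cygan}. The inequality in Step 7 is a version of Maurey's property $(\tau)$ \cite{Maurey}.

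\emph{Proof.} Scaling $Q$ down, we may assume $\|Q\|=1+\varepsilon$. Let $D\ge1$ be its largest row sum, so that all entries are at most $q=1/(nD)$. Put
\[
\delta=\varepsilon/20,\qquad \rho=\delta\varepsilon/22,\qquad \kappa=10^{-5},\qquad b=\kappa\delta/2 .
\]

\emph{Step 1: a balanced eigenvector.} Let $\tau=\varepsilon/(2D)$. Maximize $\sum_{ij}F_{ij}(u_iu_j-\tau u_i^2)$ over unit vectors $u\ge0$ and over the symmetric matrices $F$ obtained by setting some entries of $Q$ to zero. The maximum lies in $[1+\varepsilon/2,1+\varepsilon]$, and the optimal $u$ is a top eigenvector of $F-\tau\,\mathrm{diag}(F\one)$. By optimality of $F$, we have $2u_iu_j\ge\tau(u_i^2+u_j^2)$ whenever $F_{ij}>0$. Hence
\begin{equation}
(1+\varepsilon/2)\,u\le Fu\le3u,\qquad u_j\le(4D/\varepsilon)\,u_i\ \text{ if }F_{ij}>0.
\label{bal}
\end{equation}

\emph{Step 2: a cluster that interacts with itself.} Let $o$ maximize $u$, and let $C$ be the cluster of $o$ in $\eta((1-2\delta)F)$. Put $X=\sum_{i,j\in C}F_{ij}u_j$. Explore $C$ by testing pairs that join a discovered node to an undiscovered one. Each test succeeds with probability at least $(1-3\delta)F_{ij}$, because $F_{ij}\le1/n$. Every pair with $i\in C$ and $j\notin C$ is eventually tested. Therefore
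\[
\E u(C)\ge u_o+(1-3\delta)\,\E\Big[\sum_{i\in C}(Fu)_i-X\Big]\ge u_o+(1+5\delta)\,\E u(C)-\E X .
\]
Since $X\le N^2u_o$, the event $X\ge5\delta u(C)$ has probability at least $N^{-2}$. We condition on an outcome in this event and fix a spanning tree of $C$.

\emph{Step 3: choosing a scale.} Let $L_\ell=\{j:2^\ell\le u_j<2^{\ell+1}\}$. By Eq.~(\ref{bal}), $u$ is positive on $C$, so these levels cover $C$. For $i\in C$, call the pair $(i,\ell)$ \emph{good} if
\[
F(i,L_\ell\cap C)\ge\rho\max\{F(i,L_\ell),\,nq\}.
\]
By Eq.~(\ref{bal}), the other pairs with a given $i$ contribute to $X$ at most
\[
\rho\sum_{\ell:\,F(i,L_\ell)>0}2^{\ell+1}\big[F(i,L_\ell)+1/D\big]\le\rho\,(6+16/\varepsilon)\,u_i\le\delta u_i .
\]
The good pairs thus contribute at least $4\delta u(C)$. So there is a level $\ell$ for which $U=C\cap L_\ell$ is nonempty and $I=\{i:(i,\ell)\text{ is good}\}$ satisfies
\[
M:=F(I,U)\ge2\delta|U|.
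\]
Goodness implies $|U|\ge\rho n$, so $M$ is large. Give each node $i\in I$ the weight $w_i=F(i,U)\ge\rho nq$, and all other nodes weight zero. Then $w(C)=M$, and
\begin{equation}
F(Y\cap I,j)\le q\,|Y\cap I|\le\frac{w(Y)}{\rho n}\qquad\text{for all }Y\subseteq C\text{ and all }j .
\label{light}
\end{equation}

\emph{Step 4: sprinkling.} An independent copy of $\eta(\delta F)$ contains a Poisson process on $I\times U$ of intensity $\delta F_{ij}/2$. With probability at least $3/4$, it therefore contains the first $r=\lceil\delta M/4\rceil$ terms of a sequence of independent pairs with law $F_{ij}/M$. Let $\mathcal H$ consist of the spanning tree and these $r$ edges. We claim that, with probability at least $3/4$, every partition of $C$ crossed by at most $\kappa r$ edges of $\mathcal H$ satisfies
\begin{equation}
\sum_{\text{parts }\Gamma}F(\Gamma\cap I,\Gamma\cap U)\ge\kappa M.
\label{intra}
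\end{equation}

Let $\nu$ be the average of the two marginals of the law $F_{ij}/M$. List $C$ in depth-first order along the tree. Cut the list greedily into intervals, called blocks, each of which is a single node or has $\nu$-mass at most $1/r$. Two consecutive blocks have total mass above $1/r$, so there are at most $2r$ blocks.

Suppose that some partition crossed by at most $\kappa r$ edges violates Eq.~(\ref{intra}). A depth-first walk uses each tree edge at most twice, so the list changes part at most $2\kappa r$ times. Call a block \emph{split} if it meets more than one part. The split blocks have total mass at most $2\kappa$. The other blocks form at most $2\kappa r+1$ \emph{runs}, that is, maximal strings of consecutive blocks within one part. The \emph{layout}, which records the blocks that are split and the blocks that start a run, has at most $3^{2r}$ possible values.

Start with each run as a separate group, and read the $r$ sampled edges in order. Label an edge \emph{crossing} if its ends are in different parts. Otherwise, label it \emph{merging} if it joins two different groups, and merge them. Label all remaining edges \emph{idle}. There are at most $\kappa r$ crossing and $2\kappa r$ merging edges, so at least $r/2$ are idle. An idle edge touches a split block or lies within a current group. Since groups stay inside parts, the set of such pairs has probability at most $4\kappa+\kappa$ under the sampling law.

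Now fix a layout and a sequence of labels in advance. At each step, this set of pairs is determined by the earlier edges. The chance that, at $r/2$ or more prescribed steps, the set has probability at most $5\kappa$ and contains the new edge is at most $(5\kappa)^{r/2}$. A union bound gives $27^r(5\kappa)^{r/2}\le1/4$, which proves the claim.

\emph{Step 5: an unbreakable part.} Suppose both events of Step 4 occur. Put $w_0=\kappa\delta\rho n/3$ and $z=\lfloor\kappa\delta w_0/4\rfloor$. Starting from $C$, repeatedly divide a part into two sets of weight at least $w_0$ joined by at most $z$ edges of $\mathcal H$, until this is impossible. There are at most $M/w_0$ divisions, so at most $\kappa r$ edges cross the final partition, and Eq.~(\ref{intra}) holds. Since $\kappa M\ge\kappa M/2+\kappa\delta|U|$, some part $\Gamma$ of positive weight has
\[
F(\Gamma\cap I,\Gamma\cap U)\ge\tfrac12\kappa\,w(\Gamma)+\kappa\delta\,|\Gamma\cap U|.
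\]
Let $B=\{j\in\Gamma\cap U:F(\Gamma\cap I,j)\ge\kappa\delta\}$. Then $F(\Gamma\cap I,B)\ge\kappa w(\Gamma)/2$. With $\rho'=\kappa\rho/4$, some $i\in\Gamma\cap I$ therefore satisfies
\begin{equation}
F(i,B)\ge\tfrac12\kappa w_i\ge2\rho'\max\{F(i,L_\ell),\,nq\}.
\label{dense}
\end{equation}

As $B$ is nonempty, Eq.~(\ref{light}) gives $w(\Gamma)\ge3w_0$. Delete any $z$ or fewer edges of $\mathcal H$. Some remaining component $\Gamma'$ within $\Gamma$ has $w(\Gamma\setminus\Gamma')<w_0$. Otherwise the components could be collected into two sets of weight at least $w_0$, and $\Gamma$ would have been divided. By Eq.~(\ref{light}), $Q(\Gamma',j)\ge2\kappa\delta/3\ge b$ for all $j\in B$.

Call a set $Y$ \emph{robustly covered} if, after any deletion of at most $z$ edges, some cluster $C'$ has $Q(C',j)\ge b$ for all $j\in Y$. We have shown that, with probability at least $N^{-2}/2$, the graph $\eta((1-\delta)Q)$ robustly covers a set $B\subseteq L_\ell$ satisfying Eq.~(\ref{dense}) for some $(i,\ell)$.

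\emph{Step 6: making the set deterministic.} Let $d\le\rho'n$ be a positive integer. Independently of the graph, pick $(i,\ell)$ uniformly from the at most $N^2$ pairs with $F(i,L_\ell)>0$. Then draw $d$ independent nodes $j\in L_\ell$ with probabilities proportional to $F_{ij}$. If the pair is the right one, Eq.~(\ref{dense}) shows that each draw is a new element of $B$ with conditional probability at least $\rho'$. By averaging, some fixed set $W$ of $d$ neighbors of one node is robustly covered in $\eta((1-\delta)Q)$ with probability at least $(\rho')^dN^{-4}/2$.

\emph{Step 7: amplifying the probability.} Let $f$ be a bounded function of a multigraph which, when an edge is added, increases by between $0$ and $-\ln(1-\delta)$. Then
\begin{equation}
\E e^{f(\eta((1-\delta)Q))}\;\E e^{-f(\eta(Q))}\le1.
\label{tau}
\end{equation}
To see this, put $g_t(\omega)=\E e^{-f(\omega\cup\eta((1-t)Q))}$ and $\Phi(t)=\E[1/g_t(\omega)]$, where $\omega=\eta((1-\delta)tQ)$. The ratios $y_e=g_t(\omega+e)/g_t(\omega)$ lie in $[1-\delta,1]$. Differentiating the Poisson expectations gives
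\[
\Phi'(t)=\sum_eQ_e\,\E\Big[\frac{1-y_e}{g_t(\omega)}\Big(\frac{1-\delta}{y_e}-1\Big)\Big]\le0,
\]
and $\Phi(1)\le\Phi(0)$ is Eq.~(\ref{tau}).

Take $f$ to be $-\ln(1-\delta)$ times the least number of edges, capped at $z$, whose deletion makes the event in the lemma fail. By Eq.~(\ref{tau}) and Step 6, that event fails in $\eta(Q)$ with probability at most $2N^4(\rho')^{-d}e^{-\delta z}$. Since $z\ge cn$, choosing $d$ to be a sufficiently small multiple of $n$ completes the proof. \qed

\subsection{Anchors and dynamics}

In this subsection $J$ is any symmetric nonnegative coupling matrix with zero diagonal on at most $2N$ nodes. We fix constants $\delta\in(0,1/10)$ and $b,c_0>0$, which will depend only on $\varepsilon$. Put
\[
J^0=(1-2\delta)J,\qquad h=\delta b,\qquad \alpha=\frac{\ln\cosh h}{2h}.
\]
A set $C$ \emph{covers} $W$ if $J(C,j)\ge b$ for all $j\in W$. We call $W$ an \emph{anchor} if $|W|\ge c_0n$ and some cluster of $\eta(J^0)$ covers $W$ with probability at least $1-e^{-c_0n}$. A rigid set of spins imposes its sign on any large set that it covers.

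\begin{lemma}\label{rigid}
Let $\pi$ be a ferromagnet with couplings $\delta J$, together with any ties and pins. Suppose the ties force a common spin $\sigma_C$ on a set $C$ that covers $W$. Then
\[
\pi\big[\sigma_C\,\sigma(W)\le\alpha|W|\big]\le(\cosh h)^{-|W|/2}.
\]
\end{lemma}

\emph{Proof.} The event is invariant under a global flip. We may therefore tie the pinned spins together, release their pins, and pin $C$ instead. Every node of $W$ now feels a field of at least $h$, so lowering the field by $h$ on $W$ leaves a ferromagnet $\pi'$. Expanding $\prod_{j\in W}(\cosh h+\sigma_j\sinh h)$ and using the Griffiths inequalities,
\[
\pi\big(e^{-h\sigma(W)}\big)=1/\pi'\big(e^{h\sigma(W)}\big)\le(\cosh h)^{-|W|}.
\]
Markov's inequality gives the result. \qed

We next show that any number of anchors keep their signs simultaneously, and that together they act as an external field.

\begin{lemma}\label{phase}
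Let $\mathcal W$ be a family of disjoint anchors, possibly empty, with union $R$. Starting from $\one$, perform any prescribed sequence of at most $e^{cn}$ single-site updates.

(i) With probability at least $1-e^{-cn}$, we have $\sigma(W)>\alpha|W|$ for all $W\in\mathcal W$ throughout.

(ii) After each update, $\E\sigma_i\ge\pi_{J^0,h\one_R}(\sigma_i)-e^{-cn}$ for all $i$.
\end{lemma}

\emph{Proof.} We construct a measure with these properties and show that it is almost stationary. Apply the Edwards--Sokal expansion \cite{ES} to a fraction $1-\delta$ of the couplings:
\[
P(\sigma,\omega)\propto e^{\delta\,\sigma\cdot J\sigma/2}\prod_{e=xy\in\omega}\big(e^{2(1-\delta)J_e}-1\big)\,\one\{\sigma_x=\sigma_y\}.
\]
Here $\omega$ is a set of pairs with $J_e>0$. Resampling $\sigma_x$ and the edges at $x$, given everything else, preserves $P$. On the spins it is exactly the single-site update at $x$. Define three events:
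\begin{itemize}
\item $G$: every $W\in\mathcal W$ is covered by a cluster of $\omega$.
\item $\mathcal A$: $G$ holds, and every cluster covering a member of $\mathcal W$ has spin $+1$.
\item $\mathcal E$: $G$ holds, and $\sigma_C\,\sigma(W)>\alpha|W|$ whenever a cluster $C$ covers $W\in\mathcal W$.
\end{itemize}
Let $\tilde P=P(\cdot\mid\mathcal A)$, with edge marginal $\tilde\varphi$. Given $\omega$, its spins form a ferromagnet $\pi_\omega$ with couplings $\delta J$, ties along $\omega$, and pins on the covering clusters. By Lemma~\ref{rigid}, $\tilde P(\mathcal E^c)\le e^{-cn}$.

\emph{Comparison with an external field.} Let $\varphi^0$ be the edge marginal in the full Edwards--Sokal expansion of $\pi_{J^0,h\one_R}$. Given $\omega$, the spins in that expansion form the ferromagnet $\pi^0_\omega$ with ties along $\omega$, field $h\one_R$ and no other couplings. For $e=xy\notin\omega$,
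\begin{equation}
\frac{\varphi^0(\omega+e)}{\varphi^0(\omega)}=\big(e^{2J^0_e}-1\big)\,\pi^0_\omega(\sigma_x=\sigma_y)\ge\frac{e^{2J^0_e}-1}{2}\ge e^{J^0_e}-1.
\label{odds}
\end{equation}
The ratio is increasing in $\omega$. So $\varphi^0$ satisfies the FKG inequality, and it dominates the set of occupied pairs of $\eta(J^0)$.

For $\omega\in G$, the corresponding ratio for $\tilde\varphi$ is
\[
\big(e^{2(1-\delta)J_e}-1\big)\,\pi_\omega(\sigma_x=\sigma_y)\,\vartheta .
\]
Here $\vartheta=1$ unless $e$ creates a covering cluster out of two that were not covering. In that case $\vartheta$ is the probability, given $\sigma_x=\sigma_y$, that the new cluster has spin $+1$. The anchor it covers is also covered by a pinned cluster, because $\omega\in G$. Lemma~\ref{rigid}, applied to both clusters, gives $\vartheta\ge1-e^{-cn}\ge1-\delta$.

The pinned clusters exert a field of at least $h$ on $R$, so the correlations of $\pi_\omega$ are at least those of $\pi^0_\omega$. By convexity, $(1-\delta)(e^{2(1-\delta)J_e}-1)\ge e^{2J^0_e}-1$. Since $G$ is an increasing event, it follows that $\tilde\varphi/\varphi^0$ is an increasing function. By FKG, $\tilde\varphi$ dominates $\varphi^0$. In particular,
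\begin{equation}
\tilde P(\sigma_i)\ge\tilde\varphi\big[\pi^0_\omega(\sigma_i)\big]\ge\varphi^0\big[\pi^0_\omega(\sigma_i)\big]=\pi_{J^0,h\one_R}(\sigma_i).
\label{field}
\end{equation}

\emph{One update rarely leaves $\mathcal A$.} Fix a node $x$, and let $\omega^x$ be the graph induced on the other nodes. Choose $\zeta=e^{-cn}$ with $\Pr[\eta(J^0)\notin G]\le\zeta^2$. Let $G_x$ be the set of those $\omega^x$ for which adding the edges at $x$ of an independent $\eta(J^0)$ produces $G$ with probability at least $1-\zeta$. This set is increasing. By Markov's inequality and the domination just proved, $\tilde\varphi(G_x)\ge1-\zeta$.

Let $\mathcal A_x$ be the event that $\omega^x\in G_x$ and that all covering clusters of $\omega^x$ have spin $+1$. The update at $x$ does not affect this event, and $\tilde P(\mathcal A_x)\ge1-\zeta$.

Condition $P$ on $\mathcal A_x$ and on $\omega^x$. The edges at $x$ have conditional odds at least $e^{J^0_e}-1$, as in Eq.~(\ref{odds}), so $G$ holds with probability at least $1-\zeta$. Given the whole of $\omega$, the spins again form a ferromagnet with ties and pins. Lemma~\ref{rigid} then gives $P(\mathcal E^c\mid\mathcal A_x)\le e^{-cn}$. Moreover, $\sigma_x=+1$ has conditional probability at least $1/2$, and $\mathcal A_x\cap G\cap\{\sigma_x=+1\}\subseteq\mathcal A$. Hence $P(\mathcal A_x)\le3P(\mathcal A)$.

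Now start from $\tilde P$ and update $x$. Since $P$ is invariant, the probability of starting in $\mathcal A_x$ and ending outside $\mathcal E$ is at most $P(\mathcal A_x\setminus\mathcal E)/P(\mathcal A)\le3e^{-cn}$. Thus, except with probability $e^{-cn}$, the old state is in $\mathcal A\cap\mathcal E$ and the new one is in $\mathcal E$. Each $\sigma(W)$ then exceeded $\alpha|W|\ge2$ and has changed by at most $2$, so it is still positive. By the definition of $\mathcal E$, the new state is in $\mathcal A$.

\emph{Conclusion.} Start from $\tilde P$ and kill the chain when it leaves $\mathcal A$. By invariance of $P$, the surviving mass is bounded by $\tilde P$ after every update. During $t$ updates the chain therefore stays in $\mathcal A\cap\mathcal E$ except with probability $(t+1)e^{-cn}$, and its law stays within $te^{-cn}$ of $\tilde P$ in total variation. The chain started at $\one$ can be coupled to lie above it. After decreasing $c$, this gives (i), and (ii) follows from Eq.~(\ref{field}). \qed

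\subsection{From anchors to mean field}

Once there are enough anchors to leave the rest of the network subcritical, every local field has small fluctuations, and mean-field theory becomes a lower bound.

\begin{lemma}\label{static}
Let $K$ be a ferromagnetic coupling matrix on at most $2N$ nodes, with $\|K\|=O(1)$ and $\sum_jK_{ij}^2=O(1/n)$ for all $i$. Suppose its restriction to the complement of $R$ has norm at most $1-\delta$. If $v\ge0$ solves $v=\tanh((1-\delta)Kv)$, then
\[
\pi_{K,h\one_R}(\sigma_i)\ge(1-\delta)v_i-e^{-cn}\qquad\text{for all }i.
\]
\end{lemma}

\emph{Proof.} We work with the field $H=h\one_R+\zeta\one$, where $\zeta=e^{-cn}$ is chosen below. This changes each magnetization by at most $2N\zeta$. Let $m>0$ be the vector of magnetizations, $\Sigma$ the covariance matrix, and $\phi_i=(K\sigma)_i+H_i$. The entries of $\Sigma$ are nonnegative.

We first show that $\|\Sigma\|=O(1)$, uniformly in $\zeta$. By GHS, $t\mapsto\pi_{K,tH}(\sigma_i)$ is concave for $t\ge0$, and it vanishes at zero. Hence $\Sigma H\le m\le\one$, and the restriction of $\Sigma$ to $R$ has norm at most $1/h$. For $i\ne j$, FKG gives
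\[
\Sigma_{ij}=\mathrm{Cov}(\tanh\phi_i,\sigma_j)\le\mathrm{Cov}(\phi_i,\sigma_j),
\]
so $\Sigma\le\mathrm{Id}+K\Sigma$ entrywise. Let $f\ge0$ be a unit eigenvector of $\Sigma$ with eigenvalue $\chi=\|\Sigma\|$. Then $f\le f/\chi+Kf$, and restricting this to $R^c$ gives
\[
\delta\|f_{R^c}\|\le1/\chi+\|K\|\,\|f_R\|.
\]
Since $\Sigma$ is positive semidefinite, we also have
\[
\chi\|f_R\|^4\le f_R\cdot\Sigma f_R\le\|f_R\|^2/h .
\]
If $\chi$ were large, both parts of the unit vector $f$ would be small. Thus $\chi=O(1)$.

It follows that $\mathrm{Var}\,\phi_i=O(1/n)$. By GHS, $\ln\E e^{t\phi_i}$ has nonpositive third derivative for $t\ge0$, so $\Pr(\phi_i>\E\phi_i+y)\le e^{-cny^2}$ for $y\ge0$. We choose $\zeta=\int_{\delta/2}^\infty e^{-cny^2}dy$, with this last constant $c$.

Recall that $m_i=\E\tanh\phi_i$ and $\E\phi_i\ge(Km)_i+\zeta$. If $\E\phi_i\ge\delta/2$, the variance bound gives $m_i\ge(1-\delta)\tanh\E\phi_i$. Suppose instead that $\E\phi_i<\delta/2$. The measure with field $H$ dominates the one with field $-H$, so $\phi_i$ dominates $-\phi_i$. Equation~(\ref{skew}) then gives
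\[
m_i\ge\frac{1}{\cosh^2\delta}\Big[\E\phi_i-\int_\delta^\infty\Pr(\phi_i>y)\,dy\Big]\ge(1-\delta)(Km)_i .
\]
In both cases the positive vector $v'=m/(1-\delta)$ satisfies $v'\ge\tanh((1-\delta)Kv')$. Suppose $\vartheta=\min_{v_i>0}v'_i/v_i$ were less than one. At a minimizing node, strict concavity would give $v'_i\ge\tanh(\vartheta(1-\delta)Kv)_i>\vartheta v_i$, a contradiction. Hence $v'\ge v$. \qed

\emph{Proof of the lower bounds.} Take two copies of the neurons, with couplings
\[
\bar J=\begin{pmatrix}0&J\\J&0\end{pmatrix}.
\]
Updating every site of the second layer, then every site of the first, and so on, reproduces Eq.~(\ref{dyn}). The layers hold the odd and even times, and each time step costs $N$ single-site updates. Doubling preserves the norm, the largest entry and the row sums, and the mean-field solution becomes $(m^*,m^*)$. We apply the lemmas to $\bar J$, with $\delta=\varepsilon/10$.

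For Theorem~\ref{th1}(b), let $Q=(1+\varepsilon/2)\bar J/\|J\|$, which does not depend on $T$. If $T\le T_c/(1+\varepsilon)$, then $Q\le(1-2\delta)\bar J$. Lemma~\ref{anchor}, with $\varepsilon/2$ and $n/4$ in place of $\varepsilon$ and $n$, provides an anchor. It consists of neighbors of one node, so it lies in one layer. By symmetry, its copy in the other layer is also an anchor. Lemma~\ref{phase}(i), applied to these two anchors, covers all times.

For Theorem~\ref{th2}, we have $\|J\|\le1/\varepsilon$, so the largest entry of $\bar J$ times its largest row sum is at most $1/(\varepsilon^2n)$. Consider the restriction of $(1-2\delta)\bar J$ to the nodes not yet placed in an anchor. As long as it has norm at least $1+\delta$, Lemma~\ref{anchor}, with $\delta$ and $\varepsilon^2n$ in place of $\varepsilon$ and $n$, provides a new anchor. Let $R$ be the union of the anchors when this process stops.

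The matrix $K=(1-4\delta)\bar J$ has norm at most $(1-2\delta)(1+\delta)\le1-\delta$ outside $R$, so it satisfies the hypotheses of Lemma~\ref{static}. Lemma~\ref{phase}(ii), the Griffiths inequalities and Lemma~\ref{static} give
\[
\E\sigma_i(t)\ge(1-\delta)v_i-e^{-cn}\qquad\text{for }t\le e^{cn},
\]
where $v$ is the largest solution of $v=\tanh((1-\delta)Kv)$. Finally, $(1-\delta)(1-4\delta)\ge1/(1+\varepsilon)$, so $v_i\ge m_i^*((1+\varepsilon)T)$. \qed

Without the doubling, the same argument proves both lower bounds for sequential updating, in any order chosen independently of the dynamics. In particular, when $\ln N\le cn$ and $T\le T_c/(1+\varepsilon)$, the Glauber dynamics has mixing time at least $e^{cn}$.

The order of the exponent cannot be improved in general. Take the complete bipartite graph with sides of sizes $n\le N-n$, whose effective degree is exactly $n$, and let $T\ge\varepsilon T_c$. Whatever the state at time $t$, the common field $(J\sigma(t+1))_i$ on the small side has mean and variance at most $\varepsilon^{-2}$ in absolute value. With probability $e^{-O(n)}$, the whole small side is therefore negative at time $t+2$ in the chain started at $\one$, and hence in every monotonically coupled copy. The dynamics consists of two independent subsystems, one for each parity of $t$, and this event makes all copies of the corresponding subsystem coalesce. The initial state is thus forgotten in time $e^{O(n)}$. In particular, if $n$ stays bounded there need not be any long-lived memory just below $T_c$.

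\subsection{Assortativity and the threshold}

We can now separate what degree correlations guarantee from what they leave open. Let $\overline k_{nn}(k)$ be the mean degree of the neighbors of nodes of degree $k$, and let $r$ be Pearson's coefficient of the degrees at the two ends of an edge. Using the degree vector as a trial eigenvector gives a bound of a familiar kind \cite{VM}:
\begin{equation}
T_c\ge\frac{\langle k^2\,\overline k_{nn}(k)\rangle}{\langle k\rangle\langle k^2\rangle}
=(1-r)\frac{\langle k^2\rangle}{\langle k\rangle^2}+r\,\frac{\langle k^3\rangle}{\langle k\rangle\langle k^2\rangle}.
\label{assort}
\end{equation}
The right-hand side increases with $r$, and at $r=0$ it is the usual estimate for neutral networks. By Theorem~\ref{th1}, it bounds the actual memory threshold of \emph{every} network with these statistics and $n\gg\ln N$.

For the scale-free networks of Ref.~\cite{FJT}, the condition on $n$ can follow from the correlations themselves. Suppose that $p(k)\sim k^{-\gamma}$ with $2<\gamma<3$, that $\langle k\rangle$ is of order one and $k_{\max}$ of order $\sqrt N$, and that
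\[
\overline k_{nn}(k)=\langle k\rangle+\frac{\langle k^2\rangle-\langle k\rangle^2}{\langle k^{\beta+1}\rangle}\,k^\beta,\qquad\beta\ge0 .
\]
With $\theta=\min\{1,\beta+3-\gamma\}$, Eq.~(\ref{assort}) gives $T_c\ge N^{\theta/2-o(1)}$. This is the growth predicted by the cubic equation of Ref.~\cite{FJT}. If also $a_{\max}\le N^{\theta'}$ for some $\theta'<\theta-1/2$, then $n\ge N^{\theta-1/2-\theta'-o(1)}$. Every such network, however it was generated, therefore retains the pattern on a set of neurons for a stretched-exponential time, at temperatures up to $N^{\theta/2-o(1)}$.

Correlations do not fix the threshold, however. Let $g\ge2$ be an integer dividing $d$, and consider two networks with $g(d+1)$ hubs of degree $d$, all other nodes being leaves. In the first, $d+1$ hubs form a clique and the others are centers of stars. In the second, the hubs form a $d/g$-regular graph, and each has $d-d/g$ leaves. The two networks have the same degree sequence and the same number of edges between each pair of degree classes. They thus share $p(k)$, $\overline k_{nn}(k)$ and $r$. As $d\to\infty$, both satisfy $n\gg\ln N$, yet $\lambda=d$ in the first and $\lambda\sim d/g$ in the second. Their thresholds differ by the factor $g$, which is arbitrary.

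\section{Discussion}

We have shown that, when the effective degree is large compared with $\ln N$, one eigenvalue decides whether a network forgets a stored pattern almost at once or retains it for an exponentially long time. At temperatures of the order of $T_c$, mean-field theory describes each neuron during that time, provided it is written with the actual adjacency matrix. The explanation proposed in Ref.~\cite{FJT}, that a well-connected subgraph can remember while most neurons behave randomly, thus takes a general form. Any supercritical part of such a network contains an anchor, and adding further Hebbian synapses for the same pattern cannot destroy it. Assortativity is one way of forcing such a part to exist.

Some questions remain. We have treated one pattern, with the network initially in that pattern. Several patterns produce couplings of both signs, to which our correlation inequalities do not apply, and retrieval from a weak cue needs a separate argument. The bipartite example shows that $n$ must be large, but we do not know whether the factor $\ln N$ is necessary. Directed networks also lie outside the proof, which uses the Gibbs measure in an essential way.

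\end{document}
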